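\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bP}{\mathbf{P}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Short Proof of Corrected Guarantees for Robust Output-Lifted Learning MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}
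\maketitle

\begin{abstract}
We give a short analysis of the Robust Output-Lifted Learning Model Predictive Controller of Nair and Borrelli for uncertain difference flat systems. The terminal set and terminal cost are merged into one convex hull. Its invariance takes a few lines to prove and yields recursive feasibility, convergence and non-increasing iteration cost. Two examples show that these guarantees are false as originally stated, so we prove corrected versions. We keep the original assumptions, take the output map to be continuous, and require the error invariant sets to be nested and to contain the preceding initial error. For the original controller, feasibility and convergence hold if the admissible lifted outputs form a convex set. The cost does not increase if, in addition, the stage cost depends only on the nominal state and input. Neither condition is needed once two constraints of the controller are amended, provided that the initial trajectory satisfies the amended constraints.
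\end{abstract}

\section{Introduction}
Dynamic programming \cite{bellman} characterizes the solution of an infinite-horizon optimal control problem, but for a constrained nonlinear system it seldom gives a computable controller. Model Predictive Control (MPC) plans over a short horizon instead, and accounts for the remaining time with a terminal set and a terminal cost. If the set is control invariant and the cost is a Control Lyapunov Function (CLF) on it, then shifting a plan by one step proves feasibility and convergence \cite{mayne00}. Bounded disturbances are handled by keeping the state in a tube around a nominal trajectory \cite{mayne05}.

When a task is repeated, Learning MPC (LMPC) \cite{rb18} builds both terminal components from recorded trajectories. Taking convex hulls of the data avoids integer variables. This was done for linear systems in \cite{rb17}, and for difference flat systems in \cite{nrb}, where the hull is formed in a space of output sequences. Nair and Borrelli \cite{nb} added a tube that is learned from data. Their main result \cite[Theorems 2--4]{nb} asserts robust constraint satisfaction, convergence to a goal set, and non-increasing cost across iterations.

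The proofs in \cite{nrb,nb} treat the two terminal components separately. They shift the weights of a convex combination to show invariance, argue that optimal interpolation weights exist, shift those weights to obtain the CLF inequality, and then study the optimal value function. The shortest earlier analysis of LMPC that we know is by Li, Johansson, M{\aa}rtensson and Bertsekas \cite{ljmb}, who obtain feasibility and cost improvement together from the monotonicity of value iteration. Their terminal cost is the exact cost of a base policy on an invariant set. To use their argument with a convex hull and an interpolated cost, one must still supply the invariance and the CLF inequality, and then prove convergence. This article makes three contributions:
\begin{enumerate}
\item We replace the invariance and CLF results \cite[Propositions 4 and 5]{nb} by one observation: the points that have a successor in a convex hull form a convex set. The closed-loop analysis then needs no interpolation weights, no value function and no existence of minimizers.
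\item We prove the three guarantees for a continuous output map and tubes chosen as in \eqref{eq:nested}. For the controller of \cite{nb} we need the admissible lifted outputs to form a convex set. Cost improvement also needs a stage cost that depends only on the nominal state and input. An amended controller, initialized with a trajectory that satisfies its constraints, needs neither condition.
\item We show by example that neither condition can be omitted for the controller of \cite{nb}. This is why we do not prove its theorems verbatim.
\end{enumerate}

The ingredients have precedents. Treating a Lyapunov inequality as invariance of an epigraph comes from viability theory \cite{aubin}. Checking invariance only at the generators of a convex set goes back to Gutman and Cwikel \cite{gc}. Houska, M\"uller and Villanueva \cite{hmv} apply such a vertex check to polyhedral epigraphs of CLFs, which is the closest relative of our Proposition~\ref{prop:inv}. Accepting any plan that is as good as the shifted one is the idea of suboptimal MPC \cite{smr}.

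Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:design} describes both controllers. The guarantees are proved in Section~\ref{sec:properties}, and the counterexamples follow in Section~\ref{sec:examples}. No proof relies on a result of \cite{nb}.

\section{Problem Formulation}\label{sec:problem}
\subsection{System Model and Constraints}
Let $f$ be continuous and consider
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t)+d_t,\qquad d_t\in D(x_t,u_t),
\end{equation}
where the set-valued map $D$ is unknown. The state and input must stay in compact boxes $\X\subset\R^n$ and $\U\subset\R^m$, and the state should approach a goal set $\X_G\subseteq\X$. Let $\D$ be the union of the sets $D(q)$ over $q\in\X\times\U$. We write $A\ominus E=\{a: a+E\subseteq A\}$.

\begin{assumption}\label{ass:side}
Finitely many known quadratic functions $g_l$ satisfy $g_l(q-q',d-d')\ge0$ whenever $d\in D(q)$ and $d'\in D(q')$.
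\end{assumption}

\subsection{Lifted Outputs}
A \emph{nominal trajectory} is any solution of $\bar x_{t+1}=f(\bar x_t,\bar u_t)$, $t\ge0$. Its outputs are $y_t=h(\bar x_t)\in\R^m$. For a fixed $R\ge1$, put
\[
\by_t=[y_t,\dots,y_{t+R-1}],\qquad \bY_t=[y_t,\dots,y_{t+R}].
\]
The matrix $\bY_t$ is the \emph{lifted output}.

\begin{assumption}\label{ass:flat}
The map $h$ is continuous, and:

(A) There is a continuous map $\F$ on $\R^{m\times(R+1)}$ such that, along every nominal trajectory,
\[
(\bar x_t,\bar u_t)=\F(\bY_t)=(\F_x(\by_t),\F_u(\bY_t)).
\]

(B) We have $\F^\cap\le\F\le\F^\cup$, where the components of $\F^\cap$ are quasiconcave and those of $\F^\cup$ are quasiconvex.
\end{assumption}

Continuity of $h$ is not stated in \cite{nb}. The rest is its Assumption 2. For a box $Z=[lb,ub]\subset\R^{n+m}$, define
\[
\B(Z)=\{\bY:\ lb\le\F^\cap(\bY),\ \F^\cup(\bY)\le ub\}.
\]
By (B), this set is an intersection of convex sets, and $\F$ maps it into $Z$.

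The next property is often made part of the definition of flatness \cite{dks}, and \cite{nb} uses it without comment. It follows from Assumption~\ref{ass:flat}.

\begin{proposition}\label{prop:free}
Under Assumption~\ref{ass:flat}, every finite sequence in $\R^m$ is the beginning of the output of a nominal trajectory. In particular, if $\by$ and $\by'$ are the first and last $R$ columns of any $\bY=[y_0,\dots,y_R]$, then
\begin{equation}\label{eq:free}
h(\F_x(\by))=y_0,\qquad f(\F(\bY))=\F_x(\by').
\end{equation}
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

\subsection{Iterative Setup}
Every iteration $j\ge0$ starts from $x^j_0=x_S$. It records the trajectory of \eqref{eq:sys} and a nominal trajectory $(\bar x^j_t,\bar u^j_t)_{t\ge0}$, whose output matrices are $\by^j_t$ and $\bY^j_t$. The stage cost $c:\R^{m\times(R+1)}\to[0,\infty)$ is convex and continuous. The cost-to-go is
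\[
\cC^j_t=\sum_{k\ge t}c(\bY^j_k)\in[0,\infty],
\]
and $\cC^j_0$ is the cost of iteration $j$.

\section{Robust Output-Lifted LMPC with a Cost Budget}\label{sec:design}
We describe the \emph{original controller} of \cite{nb} and an \emph{amended controller} together. They differ only in \eqref{eq:Y} and \eqref{eq:link}.

\subsection{Error Invariant Sets}
Consider two kinds of functions of $(q,d)$. The first are products of two slacks of the inequalities that define the box $\X\times\U$. The second are the functions $g_l(q-q',d-d')$, where $q'$ is a recorded state-input pair of \eqref{eq:sys} and $d'$ is its disturbance. Call an ellipsoid $\{d:\rho(d)\ge0\}$ \emph{certified} if $\rho(d)$ is everywhere at least some fixed nonnegative combination of these functions. This is the certificate sought by the semidefinite program of \cite{nb}. All the functions are nonnegative when $q\in\X\times\U$ and $d\in D(q)$, so a certified ellipsoid contains $\D$.

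\begin{assumption}\label{ass:tube}
A gain $K$ is fixed. For each certified ellipsoid $\hat\D$ in use, we can compute an \emph{error invariant} $\E$, that is, a set with
\[
f(\bar x+e,\bar u+Ke)-f(\bar x,\bar u)+d\in\E
\]
for all $e\in\E$, $d\in\hat\D$, $\bar x\in\X\ominus\E$ and $\bar u\in\U\ominus K\E$.
\end{assumption}

At iteration $j\ge1$ we choose a certified ellipsoid $\hat\D^j$ and an error invariant $\E^j$ for it, such that
\begin{equation}\label{eq:nested}
x_S-\bar x^{j-1}_0\in\E^j,\qquad \E^j\subseteq\E^{j-1}\ \text{ if }j>1.
\end{equation}
Both properties appear in \cite{nb}, in Step 1 of Section III-C and at the end of Section III-A. They are treated there as automatic, whereas we impose them as design rules. For $j>1$ they can always be met by keeping the previous sets, since a certificate stays valid when data are added and the controller enforces $x_S-\bar x_0^{j-1}\in\E^{j-1}$.

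\subsection{Tightened Constraints}
The compact boxes $\Z^j=(\X\ominus\E^j)\times(\U\ominus K\E^j)$ grow with $j$. Starting from given boxes $\bar\X^0,\bar\U^0$, the original controller tightens them further. It takes $\bar\X^j$ to be a largest scaled and translated copy of $\bar\X^{j-1}$ inside
\begin{equation}\label{eq:Sx}
\{\F_x(\by):\ [\F_x^\cap(\by),\F_x^\cup(\by)]\subseteq\X\ominus\E^j\},
\end{equation}
where $\F_x^\cap,\F_x^\cup$ are the state components of the bounds. For $j>1$ the copy must contain $\bar\X^{j-1}$, which is itself a candidate because \eqref{eq:Sx} grows with $j$. The box $\bar\U^j$ is obtained in the same way.

The \emph{admissible lifted outputs} are
\begin{equation}\label{eq:Y}
\Y^j=\begin{cases}
\F^{-1}(\bar\X^j\times\bar\U^j)&\text{(original)},\\
\B(\Z^j)&\text{(amended)}.
\end{cases}
\end{equation}
In both cases $\F(\Y^j)\subseteq\Z^j$ and $\Y^j\subseteq\Y^{j+1}$. The amended set is always convex, and it requires no inner boxes.

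As in \cite{nb}, the zero set of $c$ is $\B(\bar\X_G\times\U_{\rm nom})$ for boxes $\bar\X_G\subseteq\X_G\ominus\E^1$ and $\U_{\rm nom}\subseteq\U\ominus K\E^1$. We use only the consequence
\begin{equation}\label{eq:zero}
c([\by,y])=0\ \Rightarrow\ \F_x(\by)\in\X_G\ominus\E^1.
\end{equation}

\begin{assumption}\label{ass:init}
The data of iteration $0$ yield the sets $\hat\D^1$, $\E^1$ and $\Y^1$. Its nominal trajectory satisfies $x_S-\bar x^0_0\in\E^1$, $\cC^0_0<\infty$, and $\bY^0_t\in\Y^1$ for all $t\ge0$.
\end{assumption}

For the original controller this is contained in Assumptions 5 and 6 of \cite{nb}. For the amended controller it is the same requirement with the amended set $\Y^1$.

\subsection{Terminal Set and Terminal Cost as One Set}
We attach to each output matrix a budget that must pay for all later stage costs.

\begin{definition}
A \emph{node} is a pair $z=(\by,b)$ with $\by\in\R^{m\times R}$ and \emph{budget} $b\in[0,\infty)$. At iteration $j$, we write $(\by,b)\to(\by',b')$ if $\by$ and $\by'$ are the first and last $R$ columns of a matrix $\bY$ with
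\begin{equation}\label{eq:step}
\bY\in\Y^j,\qquad c(\bY)+b'\le b.
\end{equation}
The \emph{recorded nodes} are the pairs $z^i_k=(\by^i_k,\cC^i_k)$ with $i<j$, $k\ge0$ and $\cC^i_k<\infty$. Their convex hull is $\cS^j$.
\end{definition}

The next proposition is all that we need to know about $\cS^j$.

\begin{proposition}\label{prop:inv}
Suppose that $\Y^j$ is convex and contains $\bY^i_k$ for all $i<j$ and $k\ge0$. Then for every $z\in\cS^j$ there is $z'\in\cS^j$ with $z\to z'$.
\end{proposition}
\begin{proof}
The conditions \eqref{eq:step} and $z'\in\cS^j$ are convex in $(\bY,b,b')$, and $z$ depends linearly on this triple. Hence the nodes with a successor in $\cS^j$ form a convex set. It contains every recorded node, because $z^i_k\to z^i_{k+1}$. It therefore contains $\cS^j$.
\end{proof}

\subsection{Feedback Policy and Optimization Problem}
We omit the index $j$ from the states and inputs of the current iteration. A \emph{plan} at time $t$ is a path of $N\ge1$ steps through nodes $z_k=(\by_k,b_k)$ such that
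\begin{equation}\label{eq:plan}
z_0\to\cdots\to z_N\in\cS^j,\qquad x_t-\F_x(\by_0)\in\E^j.
\end{equation}
For $t\ge1$ it must also continue the plan chosen at time $t-1$, whose entries we mark with a star:
\begin{equation}\label{eq:link}
\begin{cases}
\F_x(\by_0)=\F_x(\by_1^\star)&\text{(original)},\\
\by_0=\by_1^\star&\text{(amended)}.
\end{cases}
\end{equation}
Let $\bP_t\in\Y^j$ be the matrix of the first step of the plan chosen at time $t$. The policy is
\begin{equation}\label{eq:policy}
(\bar x_t,\bar u_t)=\F(\bP_t),\qquad u_t=\bar u_t+K(x_t-\bar x_t).
\end{equation}
The predicted lifted output $\bP_t$ must be distinguished from the realized one, $\bY^j_t$.

\begin{proposition}\label{prop:same}
Under Assumption~\ref{ass:flat}, and with the original choices in \eqref{eq:Y} and \eqref{eq:link}, minimizing $b_0$ over all plans is the optimization problem of \cite[Section III-D]{nb}. Precisely, each feasible point of that problem with finite cost $J$ gives a plan with $b_0=J$, and each plan gives a feasible point with cost at most $b_0$. Both passages preserve the predicted nominal states and inputs.
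\end{proposition}
\begin{proof}See the Appendix.\end{proof}

Exact minimization is not needed. Put $\beta_0=\cC^{j-1}_0$, and let $\beta_{t+1}$ be the budget $b_1$ of the plan chosen at time $t$. Call a plan at time $t$ \emph{acceptable} if $b_0\le\beta_t$. We let the controller choose any acceptable plan. Theorem~\ref{thm:feas} shows that one exists, so every minimizer is acceptable and the policy of \cite{nb} is covered.

\begin{remark}
The meaning of \eqref{eq:link} at $t=0$ is left open in \cite{nb}, and we have dropped the constraint there. One may instead fix $\F_x(\by_0)=\bar x^0_0$. All proofs and examples below hold under either reading.
\end{remark}

\section{Closed-Loop Properties}\label{sec:properties}
The statements in this section hold for every realization of the disturbance. Feasibility comes from deleting the first node of a plan and appending the node supplied by Proposition~\ref{prop:inv}.

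\begin{theorem}[\textbf{Recursive Feasibility}]\label{thm:feas}
Let Assumptions \ref{ass:side}--\ref{ass:init} and \eqref{eq:nested} hold. For the original controller, suppose also that every $\Y^j$ is convex. Then for all $j\ge1$ and $t\ge0$ an acceptable plan exists, $x^j_t\in\X$ and $u^j_t\in\U$.
\end{theorem}
\begin{proof}
We use induction on $j$, with the hypothesis that $\Y^j$ contains the lifted outputs of all earlier iterations. Assumption~\ref{ass:init} gives this for $j=1$.

If $\cC^{j-1}_0<\infty$, then $z^{j-1}_0\to\cdots\to z^{j-1}_N$ is acceptable at $t=0$, by \eqref{eq:nested}. Otherwise $j>1$ and $\beta_0=\infty$, and the first plan of iteration $j-1$ is acceptable.

Let $z_0\to\cdots\to z_N$ be chosen at time $t$. Since $(\bar x_t,\bar u_t)\in\Z^j$ and $x_t-\bar x_t\in\E^j$, we have $(x_t,u_t)\in\X\times\U$. Thus $d_t\in\hat\D^j$, and \eqref{eq:free} and Assumption~\ref{ass:tube} give
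\[
x_{t+1}-\F_x(\by_1)=x_{t+1}-f(\bar x_t,\bar u_t)\in\E^j.
\]
Proposition~\ref{prop:inv} gives $z_N\to z_{N+1}\in\cS^j$. The path $z_1\to\cdots\to z_{N+1}$ is then acceptable at time $t+1$.

It remains to pass the hypothesis to $j+1$. By \eqref{eq:free} and \eqref{eq:link}, the pairs $(\bar x_t,\bar u_t)$ form a nominal trajectory. For the amended controller, moreover, $\bP_{t+1}$ starts with the last $R$ columns of $\bP_t$, and the first column of $\bP_t$ is $h(\bar x_t)$. Therefore
\begin{equation}\label{eq:realized}
\begin{cases}
\F(\bY^j_t)=\F(\bP_t)&\text{(original)},\\
\bY^j_t=\bP_t&\text{(amended)}.
\end{cases}
\end{equation}
In both cases \eqref{eq:Y} gives $\bY^j_t\in\Y^j\subseteq\Y^{j+1}$.
\end{proof}

The first step of an acceptable plan gives $c(\bP_t)+\beta_{t+1}\le\beta_t$, with $0\le\beta_{t+1}<\infty$. Summing,
\begin{equation}\label{eq:sum}
\sum_{t\ge0}c(\bP_t)\ \le\ c(\bP_0)+\beta_1\ \le\ \cC^{j-1}_0,
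\end{equation}
and the middle term is finite. The other two guarantees follow from this bound.

\begin{theorem}[\textbf{Convergence}]\label{thm:conv}
Under the hypotheses of Theorem~\ref{thm:feas}, $\dist(x^j_t,\X_G)\to0$ as $t\to\infty$, for every $j\ge1$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:inv} a plan can be prolonged indefinitely, so each column of $\bP_t$ is the first column of some matrix in $\Y^j$. By \eqref{eq:free} it lies in the compact set $h(\X\ominus\E^j)$. Also $c(\bP_t)\to0$ by \eqref{eq:sum}. Hence every subsequence of $(\bP_t)$ has a further subsequence that converges to a zero of $c$. Along it, $\bar x_t$ tends to a point $\xi\in\X_G\ominus\E^1$, by \eqref{eq:zero}. Since $x_t-\bar x_t\in\E^1$, we have $\xi+x_t-\bar x_t\in\X_G$, and so $\dist(x_t,\X_G)\le\|\bar x_t-\xi\|\to0$. The first subsequence was arbitrary, which proves the claim.
\end{proof}

\begin{theorem}[\textbf{Performance Improvement}]\label{thm:perf}
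Let the hypotheses of Theorem~\ref{thm:feas} hold. For the original controller, suppose also that $c(\bY)$ depends only on $\F(\bY)$. Then $\cC^0_0\ge\cC^1_0\ge\cC^2_0\ge\cdots$.
\end{theorem}
\begin{proof}
By \eqref{eq:realized}, $c(\bY^j_t)=c(\bP_t)$. The left side of \eqref{eq:sum} is therefore $\cC^j_0$.
\end{proof}

\begin{remark}
The two conditions on the original controller correspond to two gaps in \cite{nb}. Convexity of $\Y^j$ is the assertion of its Proposition 3(3). The argument given there leads only to the outer box $\Z^j$, while the conclusion concerns $\bar\X^j\times\bar\U^j$. Convexity does hold if each component of $\F$ is both quasiconvex and quasiconcave, as in \cite{nrb}. The condition on $c$ serves only to give $c(\bY^j_t)=c(\bP_t)$, which the proofs of \cite[Theorems 3 and 4]{nb} use without justification. It is automatic if $\F$ is injective.
\end{remark}

\section{Examples: Failure of the Uncorrected Statements}\label{sec:examples}
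Both examples satisfy the assumptions of \cite{nb} and use the original controller with exact minimization. We take $D\equiv\{0\}$, the side information $\|d-d'\|^2\le0.01$, and $K=0$. The smallest certified ellipsoid is then the ball of radius $0.1$ about the origin. In both examples $f$ does not depend on $x$, so this ball also serves as $\E^1$. We set $\bar\X^0=\X$ and $\bar\U^0=\U$. The nominal and true trajectories of iteration $0$ coincide.

\subsection{Nonconvex Admissible Lifted Outputs}
Let $n=m=2$, $R=1$ and $\phi(r,s)=(r,s+r^2)$. Take $f(x,u)=\phi(u)$ and $h=\phi^{-1}$, so that $\F([y,y'])=(\phi(y),y')$. The convex component $s+r^2$ is bounded above by itself and below by $s$. The other components are linear and are their own bounds. With $p=(1,0)$, let
\begin{align*}
\X&=[-1.6,1.6]\times[-0.1,3.1],\\
\X_G&=[-1.6,-0.9]\times[-0.1,3.1],\\
\U&=[-1,1]\times[-1,0],\\
c([y,y'])&=\|y+p\|+4N\|y'-y\|^2.
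\end{align*}
The only zero of $c$ is $[-p,-p]$, as required for $\bar\X_G=\{-1\}\times[0,1]$ and $\U_{\rm nom}=\{-p\}$. The input $-p$ keeps $\X_G$ invariant. Iteration $0$ starts from $x_S=\phi(p)$ and has outputs $p,-p,-p,\dots$.

The set \eqref{eq:Sx} is $\{(r,v):|r|\le1.5,\ r^2\le v\le3\}$. An axis-parallel square of side $L$ inside it must satisfy $L^2/4+L\le3$, so the unique largest one is $\bar\X^1=[-1,1]\times[1,3]$. Also $\bar\U^1=\U$, and iteration $0$ satisfies both constraints. The only points $y\in\U$ with $\phi(y)\in\bar\X^1$ are $\pm p$. The set $\cS^1$ is the segment from $(p,16N+2)$ to $(-p,0)$.

Consider iteration $1$ at the state $x_S$. The plan with $y_0=\dots=y_{N-1}=p$ and $y_N=0$ costs $6N+(8N+1)=14N+1$. In any plan the first coordinate of $y_0$ is at least $0.9$, so a plan with $y_1=-p$ costs at least
\[
1.9+4N(1.9)^2>14N+1.
\]
Minimizers exist by compactness, and thus have $y_1\ne-p$.
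\begin{itemize}
\item If $N=1$, a plan with $y_1=p$ costs at least $18>15$. Hence $y_1\ne\pm p$ and $\phi(y_1)\notin\bar\X^1$. The problem is infeasible at $t=1$, contrary to \cite[Theorem 2]{nb}.
\item If $N\ge2$, the constraints force $y_1=\pm p$, so $y_1=p$. The state stays at $x_S\notin\X_G$ forever and $\cC^1_0=\infty$, contrary to \cite[Theorems 3 and 4]{nb}.
\end{itemize}
The lifted outputs of iteration $0$ also lie in $\B(\Z^1)$. With the same data, the amended controller therefore has all three guarantees.

\subsection{Different Predicted and Realized Costs}
Let $n=m=N=1$, $f(x,u)=u$, $h(x)=x$ and $R=2$; the definition in \cite{nb} does not ask for the smallest $R$. Take $\F([y_0,y_1,y_2])=(y_0,y_1)$. Bound the state by itself, and the input by $\min\{y_1,y_2\}$ and $\max\{y_1,y_2\}$. Let $\X=[-5.1,5.1]$, $\U=[-5,5]$, $\X_G=[-0.1,0.1]$ and
\[
c([y_0,y_1,y_2])=|y_0|+2|2y_1-y_0|+2|y_2|.
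\]
The only zero of $c$ is the origin, as required for $\bar\X_G=\U_{\rm nom}=\{0\}$. Here $\bar\X^1=\bar\U^1=[-5,5]$, so $\Y^1$ is convex.

Iteration $0$ has outputs $4,2,0,0,\dots$ and cost $10$. The set $\cS^1$ is the triangle with vertices $([4,2],10)$, $([2,0],6)$ and $([0,0],0)$. Its points $([y_1,y_2],b)$ satisfy $b=3y_1-y_2$ and $y_2\ge0$. A plan with $y_0\ge0$ therefore has
\[
b_0\ge y_0+2|2y_1-y_0|+3y_1+y_2\ge2.5\,y_0.
\]
Equality requires $y_1=y_0/2$ and $y_2=0$, and it is attained when $0\le y_0\le4$. So $\bar x_0$ is $3.9$ if it is free and $4$ if it is fixed, and the nominal state halves at every step. The predicted stage cost is $c(\bP_t)=\bar x_t$, but the realized one is $c(\bY^1_t)=1.5\,\bar x_t$. Hence $\cC^1_0=3\bar x_0\ge11.7>\cC^0_0$, contrary to \cite[Theorem 4]{nb}.

\section{Conclusion}
Once the cost-to-go is stored as a coordinate, the terminal conditions of Robust Output-Lifted LMPC reduce to the statement that every point of one convex hull has a successor in that hull. Shifting a plan then gives feasibility, and summing its budget inequality gives convergence and cost improvement. The original controller needs convex sets of admissible lifted outputs and, for cost improvement, agreement between predicted and realized stage costs. The amended controller has both properties by construction.

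\section{Appendix}
\subsection{Proof of Proposition~\ref{prop:free}}
We use Brouwer's invariance of domain: a continuous injection from $\R^d$ to $\R^d$ has open image \cite[Theorem 2B.3]{hatcher}. Define continuous maps of $\R^{n+m}$ to itself by
\begin{align*}
\Theta(x,u)&=(h(x),f(x,u)),\\
\Psi(y,\xi_0)&=\F([y,h(\xi_0),\dots,h(\xi_{R-1})]),
\end{align*}
where $\xi_{k+1}=f(\xi_k,0)$. Assumption~\ref{ass:flat}(A), applied to the trajectory from $x$ with inputs $u,0,0,\dots$, says that $\Psi\circ\Theta$ is the identity. So $\Theta$ is injective and its image is open. The image equals $\{w:\Theta(\Psi(w))=w\}$, so it is also closed, and $\Theta$ is onto.

Thus any nominal trajectory can be extended one step into the past with any prescribed output. Repeating this produces any finite sequence of outputs. Assumption~\ref{ass:flat}(A), applied at times $0$ and $1$ to a trajectory whose output begins with $\bY$, gives \eqref{eq:free}.\hfill$\blacksquare$

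\subsection{Proof of Proposition~\ref{prop:same}}
With its terminal cost written out, the problem of \cite{nb} minimizes
\[
\sum_{k=0}^{N-1}c(\bY_k)+\sum_{i<j}\sum_{s\ge0}\lambda^i_s\,\cC^i_s .
\]
Here $\bar x_{k+1}=f(\bar x_k,\bar u_k)$ and $(\bar x_k,\bar u_k)\in\bar\X^j\times\bar\U^j$ for $k<N$. The weights $\lambda^i_s$ are nonnegative and sum to one. The matrix $\by_N=\sum\lambda^i_s\by^i_s$ lies in the convex hull of the recorded $\by^i_s$, and $\bar x_N=\F_x(\by_N)$. The $\bY_k$ are the consecutive blocks of $R+1$ columns of
\[
[h(\bar x_0),\dots,h(\bar x_{N-1}),\by_N].
\]
The constraints on $\bar x_0$ are those placed on $\F_x(\by_0)$ in \eqref{eq:plan} and \eqref{eq:link}.

Take a feasible point with finite cost $J$. By Proposition~\ref{prop:free}, $\by_N$ begins the output of a nominal trajectory, which must start at $\F_x(\by_N)=\bar x_N$. Appending it to the prediction shows that $\F(\bY_k)=(\bar x_k,\bar u_k)$, so $\bY_k\in\Y^j$. Put $b_N=\sum\lambda^i_s\cC^i_s$ and $b_k=c(\bY_k)+b_{k+1}$. A convex subset of $\R^d$ contains every convergent countable convex combination of its points \cite{rw}, so $(\by_N,b_N)\in\cS^j$. We have obtained a plan with $b_0=J$.

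Conversely, by Proposition~\ref{prop:free} the outputs of a plan are those of a nominal trajectory. This trajectory has $(\bar x_k,\bar u_k)=\F(\bY_k)\in\bar\X^j\times\bar\U^j$ for $k<N$, and $\bar x_N=\F_x(\by_N)$. Writing $z_N$ as a convex combination of recorded nodes supplies the weights. Summing \eqref{eq:step} along the plan bounds the cost by $b_0$.\hfill$\blacksquare$

\end{document}
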